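# On Existence of Minimal Solutions in Set-Valued Optimization with Two Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend Kuroiwa's existence theorems for $l$- and $u$-minimal solutions by letting compactness and demi-lower semicontinuity refer to different topologies. The finer topology is obtained by adding a lower semicontinuous pseudometric. When the feasible set is closed and the objective is demi-lower semicontinuous in this topology, we give a necessary and sufficient condition for every feasible point to be dominated by a minimal solution. In particular, a map with convex level sets on a weakly compact subset of a Banach space has this property if it is demi-lower semicontinuous along *norm* convergent sequences. For weak\* compact sets, and maps whose level sets have equal norm and weak\* closures, the corresponding statement holds exactly in the duals of Asplund spaces.

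## 1. The Problem and Its Solutions

Let $S$ be a nonempty set, $Y$ a real topological vector space, $K\subset Y$ a convex cone containing $0$, and $F:S\to 2^Y$ a map with nonempty values. We study the problem

$$\text{(SP)}\qquad \text{Minimize } F(x)\quad\text{subject to } x\in S$$

under the criteria of Kuroiwa [14].

**Definition 1.1. (Set Relations)** For nonempty $A,B\subset Y$,
$$A\le^l B\iff B\subset \operatorname{cl}(A+K),\qquad A\le^u B\iff A\subset\operatorname{cl}(B-K).$$

Fix $r\in\{l,u\}$. We write $x\preceq y$ if $F(x)\le^r F(y)$, and $x\prec y$ if $x\preceq y$ but not $y\preceq x$. The *level set* and the *strict level set* at $x$ are
$$L(x)=\{y\in S\mid y\preceq x\},\qquad L^\circ(x)=\{y\in S\mid y\prec x\}.$$

**Definition 1.2. (Minimal Solutions and Domination)** A point $x\in S$ is a *minimal solution* of (SP) if $L^\circ(x)=\emptyset$. The problem has the *domination property* if every $L(x)$ contains a minimal solution.

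Our existence proofs use only that $\preceq$ is a preorder, so they treat both criteria at once. For a single-valued map and a closed cone, both criteria give Pareto minimality.

Kuroiwa proved that a minimal solution exists if $S$ is compact and $F$ is demi-lower semicontinuous in the same topology [14, Theorems 3.1 and 3.3]. In infinite dimensions one usually has weak compactness and norm semicontinuity. For closed convex level sets, Mazur's theorem bridges the two. The level sets of a demi-lower semicontinuous map need not be closed, however, and this semicontinuity does not pass to the weak topology even for convex maps (Example 2.1).

Our main result, Theorem 3.1, allows the two topologies to differ and contains Kuroiwa's theorems as the case where they agree. Theorem 3.2 is its form for convex level sets in Banach spaces, and Theorem 3.3 is a companion result without compactness. Theorem 4.1 shows that the condition linking the two topologies, fragmentability, is necessary even for two real objectives.

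## 2. Semicontinuity along Decreasing Families

The closest earlier results are the following.

(i) A demi-lower semicontinuous map on a compact set has a minimal solution [14]. See [15] and [10] for developments, including semicompactness and completeness conditions on the family of values. Sequential versions for general relations, on compact metric or sequentially compact sets, appear in [5, 7, 13].

(ii) A preordered metric space has minimal elements if every decreasing sequence is Cauchy and has a lower bound [8, Theorem 3.7]. This is the general form of results such as [14, Theorems 3.2 and 3.4], and it follows from the Brezis–Browder principle [1].

(iii) A coercive convex *real-valued* function on a reflexive Banach space attains its minimum if it is lower semicontinuous from above in norm [2].

The recent existence theorems in [6] and [9] concern mainly weak or approximate weak solutions, for cones with interior points.

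The hypotheses of the two theorems stated in (i) and (ii) give every decreasing sequence a lower bound. Ours do not. Result (iii) does use two topologies, but for a total order. To our knowledge, its extension to vector-valued and set-valued maps (Theorem 3.2) is new.

**Definition 2.1. (Three Lower Semicontinuities)** Let $\sigma$ be a topology on $S$. With limits and cluster points taken in $(S,\sigma)$, we call $F$

- *demi-l.s.c.* if each limit of a $\preceq$-decreasing net is a lower bound of that net;
- *chain l.s.c.* if each cluster point of a strictly decreasing family $(x_\alpha)_{\alpha<\kappa}$, with $\kappa$ a limit ordinal, is a lower bound of that family;
- *sequentially demi-l.s.c.* if each limit of a strictly decreasing sequence is a lower bound of that sequence.

The first notion is that of [14, Definitions 2.3 and 2.5], where $F(x)+K$, respectively $F(x)-K$, is assumed closed. Indeed, along an $l$-decreasing net the sets $F(x_\lambda)+K$ increase, and their upper limit has the same closure as their union. Along a $u$-decreasing net the sets $F(x_\lambda)-K$ decrease, and their upper limit is their intersection. The third notion is a slight weakening of lower semicontinuity from above [2, 12] and of condition (A′1) in [8].

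**Proposition 2.1.** *Demi-l.s.c. implies chain l.s.c., which implies sequentially demi-l.s.c. If $\sigma$ is metrizable, the last two properties are equivalent.*

*Proof.* Let $p$ be a cluster point of a strictly decreasing family $(x_\alpha)_{\alpha<\kappa}$. Consider the pairs $(\alpha,U)$, where $U$ is a neighborhood of $p$ containing $x_\alpha$, directed by increasing $\alpha$ and shrinking $U$. The net $(\alpha,U)\mapsto x_\alpha$ is decreasing, converges to $p$, and contains every $x_\alpha$. This proves the first implication. The second is the case of sequences.

Now let $\sigma$ be metrizable and $F$ sequentially demi-l.s.c., and fix $\alpha$. The points $x_\beta$ are distinct, so there are indices $\beta_n>\alpha$ with $p\ne x_{\beta_n}\to p$. No index occurs infinitely often. Since ordinals are well ordered, we may pass to a subsequence along which $\beta_n$ strictly increases. Then $p\preceq x_{\beta_1}\preceq x_\alpha$. ∎

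**Example 2.1. (A Convex Problem with Two Objectives)** Let $S=\{x\in\ell^2\mid x\ge0,\ \|x\|\le1\}$, which is weakly compact and convex. Put $g(x)=\sum_{i\ge1}2^{-i}x_i$, $K=\mathbf R^2_+$ and $F(x)=\{(f_1(x),f_2(x))\}$, where
$$f_1(x)=\max\{-g(x),\,3\|x\|-2\},\qquad f_2(x)=g(x)\ \ (x\neq0),\qquad f_2(0)=1 .$$
Both functions are convex, the second because $0$ is an extreme point of $S$. Both are norm continuous away from $0$.

For $0<\|x\|\le1/3$ the value is $(-g(x),g(x))$, and distinct values of this form are incomparable. Thus no strictly decreasing sequence converges in norm to $0$, and $F$ is sequentially demi-l.s.c. in norm.

The unit vectors $e_n$ have values $(1,2^{-n})$. They form a strictly decreasing sequence with no lower bound, since $f_2>0$. So $F$ is not demi-l.s.c. for *any* compact topology on $S$, and the hypothesis of the Brezis–Browder principle fails on $S$. Theorem 3.2 below applies to this problem.

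We link two topologies by a notion of Jayne and Rogers [11].

**Definition 2.2. (Fragmentability)** Let $(X,\tau)$ be a topological space and $d$ a pseudometric on $X$. A set $Z\subset X$ is *$\varepsilon$-fragmented* if every nonempty subset of $Z$ has a nonempty relatively $\tau$-open subset of $d$-diameter at most $\varepsilon$. It is *fragmented* if this holds for all $\varepsilon>0$.

We use two known facts; see [16, 17].

- **(F1)** A weakly compact subset of a Banach space, with the weak topology, is fragmented by the norm.
- **(F2)** A Banach space $E$ is Asplund if and only if the unit ball of $E^*$, with the weak\* topology, is fragmented by the norm.

## 3. Existence Theorems

In Theorem 3.1 and Corollary 3.1, $(X,\tau)$ is an arbitrary topological space and $d$ is a pseudometric on $X$ whose closed balls are $\tau$-closed. We let $\sigma$ be the topology generated by $\tau$ and the open $d$-balls. For $S\subset X$ and $y\in S$, put
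$$Z(y)=\operatorname{cl}_\tau L^\circ(y)\subset X .$$

**Theorem 3.1. (Existence of Minimal Solutions 1)** *Let $S$ be $\sigma$-closed and let $F$ be chain l.s.c. for $\sigma$. The following are equivalent.*

(a) *(SP) has the domination property.*

(b) *For every $x\in S$ and $\varepsilon>0$ there is $y\preceq x$ such that $Z(y)$ is $\tau$-compact and $\varepsilon$-fragmented, and $d(z,L(x))\le\varepsilon$ for all $z\in Z(y)$.*

*Moreover, if the condition in* (b) *holds for all $x$ in one level set $L(a)$, then $L(a)$ contains a minimal solution.*

*Proof.* The implication (a)⇒(b) is immediate: for a minimal solution $y\preceq x$, the set $Z(y)$ is empty. It remains to prove the last assertion.

Suppose that $L(a)$ contains no minimal solution. Replacing $a$ by a point below it, we may assume that $Z(a)$ is $\tau$-compact. For $z\preceq y\preceq a$ we have
$$\emptyset\ne Z(z)\subset Z(y)\subset Z(a).$$

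For $x\preceq a$, call a $\tau$-closed set $H\subset Z(a)$ *$x$-large* if $H\cap Z(y)\neq\emptyset$ for every $y\preceq x$. The set $Z(a)$ is $a$-large. If $H$ is $x$-large and $y\preceq x$, then both $H$ and $H\cap Z(y)$ are $y$-large.

*Step 1. If $H$ is $x$-large and $\varepsilon>0$, there is $x'\prec x$ with $d(x',H)<\varepsilon$.*

Choose $u\prec x$. By (b) there is $y\preceq u$ such that every point of $Z(y)$ has distance at most $\varepsilon/2$ from $L(u)$. Take $h\in H\cap Z(y)$, and then $x'\in L(u)$ with $d(x',h)<\varepsilon$.

*Step 2. If $H$ is $x$-large and $\varepsilon>0$, there are $x'\preceq x$ and an $x'$-large set $H'\subset H$ of diameter at most $\varepsilon$.*

We adapt the minimality argument used for upper semicontinuous compact-valued maps into fragmentable spaces; see [18].

Choose $y\preceq x$ with $Z(y)$ $\varepsilon$-fragmented. By compactness, the intersection of a chain of $y$-large sets meets each $Z(z)$ with $z\preceq y$, so it is $y$-large. Zorn's lemma therefore gives a minimal $y$-large set $M\subset H\cap Z(y)$.

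Take a $\tau$-open set $U$ such that $M\cap U$ is nonempty and has diameter at most $\varepsilon$. The proper closed subset $M\setminus U$ of $M$ is not $y$-large, so it misses $Z(x')$ for some $x'\preceq y$. Then $H'=M\cap Z(x')$ is $x'$-large and lies in $M\cap U$.

*Step 3. Construction of a limit.*

Start from $x_0=a$ and $H_0=Z(a)$, and apply Steps 2 and 1 alternately. We obtain $x_0\succ x_1\succ\cdots$ and $H_0\supset H_1\supset\cdots$ such that, for $n\ge1$,
$$H_n\text{ is }x_n\text{-large},\qquad \operatorname{diam}H_n\le 1/n,\qquad d(x_n,H_n)<1/n .$$
By compactness there is $p\in\bigcap_nH_n$. For every $u\in X$,
$$d(u,H_n)<1/n\ \Longrightarrow\ d(u,p)<2/n. \tag{1}$$
Put $C=\{z\in S\mid d(z,p)=0\}$. We claim:

(∗) If $\kappa$ is a limit ordinal and $(u_\alpha)_{\alpha<\kappa}$ is strictly decreasing in $L^\circ(a)$ with $d(u_\alpha,p)\to0$, then some $q\in C$ satisfies $q\prec u_\alpha$ for all $\alpha$.

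The family has a $\tau$-cluster point $q\in Z(a)$. Each closed ball of positive radius about $p$ is $\tau$-closed and contains a tail of the family, so it contains $q$. Hence $d(q,p)=0$ and $d(u_\alpha,q)\to0$.

The family is thus frequently in each $\tau$-neighborhood of $q$ and eventually in each ball about $q$. So $q$ is a $\sigma$-cluster point, and $q\in S$ because $S$ is $\sigma$-closed. Chain lower semicontinuity gives $q\preceq u_{\alpha+1}\prec u_\alpha$ for all $\alpha$. This proves (∗).

*Step 4. The contradiction.*

By (1) and (∗), the sequence $(x_n)_{n\ge1}$ has a lower bound $b\in C$. Consequently every $H_n$ is $y$-large for every $y\preceq b$.

Given $y\preceq b$, repeated use of Step 1 yields $y\succ u_1\succ u_2\succ\cdots$ with $d(u_n,H_n)<1/n$. By (1) and (∗), there is $c\in C$ with $c\prec y$.

Now define a strictly decreasing family $(c_\alpha)$ in $C$ by transfinite recursion. Put $c_0=b$, use the preceding paragraph at successor ordinals, and use (∗) at limit ordinals. This assigns distinct points of the set $C$ to all ordinals, which is impossible. ∎

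**Corollary 3.1. (Compact Feasible Sets)** *Let $S=X$ be $\tau$-compact and fragmented by $d$, and let $F$ be chain l.s.c. for $\sigma$. If $\operatorname{cl}_\tau L(x)\subset\operatorname{cl}_dL(x)$ for every $x\in S$, then (SP) has the domination property.*

*Proof.* Condition (b) holds with $y=x$. ∎

For $d=0$ we have $\sigma=\tau$, and the fragmentability and closure conditions hold automatically. By Proposition 2.1, this case already contains [14, Theorems 3.1 and 3.3].

We turn to a real Banach space $E$ with closed unit ball $B_E$. De Blasi's measure of weak noncompactness [3] is
$$\omega(A)=\inf\{\varepsilon>0\mid A\subset W+\varepsilon B_E\text{ for some weakly compact }W\subset E\}\in[0,\infty].$$

**Theorem 3.2. (Existence of Minimal Solutions 2)** *Let $S\subset E$ be norm closed and let $F$ be sequentially demi-l.s.c. in norm. Assume that the norm closure of each level set is convex. Then (SP) has the domination property if and only if*
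$$\inf_{y\preceq x}\omega(L^\circ(y))=0\qquad\text{for every }x\in S. \tag{2}$$
*In particular, it has this property if $S$ is weakly compact, or if $E$ is reflexive and the level sets are bounded.*

*Proof.* Necessity follows by taking $y$ minimal.

For sufficiency, let $X=E^{**}$, let $\tau$ be the weak\* topology, and let $d$ be the norm metric. Then $\sigma$ is the norm topology, $S$ is $\sigma$-closed, and $F$ is chain l.s.c. by Proposition 2.1. We verify (b) of Theorem 3.1.

Given $x$ and $\varepsilon$, choose $y\preceq x$ and a weakly compact $W\subset E$ with $L^\circ(y)\subset W+\varepsilon B_E$. Then $Z(y)\subset W+\varepsilon B_{E^{**}}$, so $Z(y)$ is $\tau$-compact.

Let $z\in Z(y)$, and take $w\in W$ with $\|z-w\|\le\varepsilon$. For $x^*\in B_{E^*}$,
$$\langle x^*,w\rangle\le\langle z,x^*\rangle+\varepsilon\le\sup\langle x^*,L(x)\rangle+\varepsilon .$$
Since the closure of $L(x)$ is convex, the Hahn–Banach theorem gives $d(w,L(x))\le\varepsilon$. Hence $d(z,L(x))\le2\varepsilon$.

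Finally, let $A\subset Z(y)$ be nonempty, and put $A'=\operatorname{cl}_\tau A$ and $s(w,u)=w+u$. By compactness and Zorn's lemma, there is a minimal closed set $P\subset W\times\varepsilon B_{E^{**}}$ with $s(P)=A'$. Applying (F1) to the first projection of $P$, we find a nonempty relatively open $V\subset P$ whose first projection has diameter at most $\varepsilon$.

The set $G=A'\setminus s(P\setminus V)$ is relatively open in $A'$, and it is nonempty by the minimality of $P$. So it meets $A$. Since $G\subset s(V)$, its diameter is at most $3\varepsilon$. Thus $Z(y)$ is $3\varepsilon$-fragmented. As $\varepsilon$ was arbitrary, (b) holds. ∎

For the $l$-criterion, the level sets are convex whenever $x\mapsto F(x)+K$ has a convex graph. Without convexity we have the following metric criterion.

**Corollary 3.2. (Complete Metric Spaces)** *Let $(S,d)$ be a complete metric space and let $F$ be sequentially demi-l.s.c. Then (SP) has the domination property if and only if, for all $x\in S$ and $\varepsilon>0$, there is $y\preceq x$ such that finitely many sets of diameter at most $\varepsilon$ cover $L^\circ(y)$.*

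*Proof.* Necessity is as before. For sufficiency, embed $S$ isometrically in $X=\ell^\infty(S)$, with $\tau$ the weak\* topology. Then $S$ is norm closed, and $F$ is chain l.s.c. by Proposition 2.1.

For $y$ as in the statement, $Z(y)$ lies in finitely many closed $\varepsilon$-balls centered in $L^\circ(y)$. So it is $\tau$-compact and within distance $\varepsilon$ of $L(x)$. Given a nonempty $A\subset Z(y)$, choose a minimal subfamily of these balls covering $A$, and remove all but one of them from $A$. What remains is nonempty, relatively open in $A$, and of diameter at most $2\varepsilon$. Theorem 3.1 applies. ∎

This contains the other two existence theorems of [14], Theorems 3.2 and 3.4. There the level sets are closed, and a scalarization $\varphi$ satisfies $d(z,y)\le\varphi(y)-\varphi(z)$ for $z\preceq y$. We read these theorems with $S$ closed and $\varphi$ bounded below; without the bound, $F(x)=\{x\}$ on $\mathbf R$ is a counterexample. If $y\preceq x$ and $\varphi(y)<\inf\varphi(L(x))+\varepsilon/2$, then $\operatorname{diam}L(y)\le\varepsilon$, so Corollary 3.2 applies.

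Under a countability or convexity assumption, an intersection property can replace both compactness and completeness.

**Theorem 3.3. (Existence of Minimal Solutions 3)** *Let $S$ be a subset of a metric space $(X,d)$ and let $F$ be sequentially demi-l.s.c. Then (SP) has the domination property in each of the following cases.*

(i) *$S$ is separable, and $S\cap\bigcap_n\operatorname{cl}L(x_n)\ne\emptyset$ for every strictly decreasing sequence $(x_n)$.*

(ii) *$X$ is a topological vector space metrized by $d$, each $\operatorname{cl}L(x)$ is convex, and $S\cap\bigcap_n\operatorname{cl}\operatorname{conv}\{x_k\mid k\ge n\}\neq\emptyset$ for every sequence $(x_n)$ in $S$.*

*Proof.* Suppose that $L(x_0)$ contains no minimal solution. We construct $x_0\succ x_1\succ\cdots$ by meeting countably many requirements, as in the Rasiowa–Sikorski lemma.

In case (i), let every $D_m$ be the same countable dense subset of $S$. In case (ii), let $D_m$ consist of the rational convex combinations of $x_0,\dots,x_m$. Once $x_m$ is chosen, list the open balls with center in $D_m$ and positive rational radius as $B_{m,j}$, $j\ge0$. Fix in advance a sequence of pairs $(m_n,j_n)$, with $m_n\le n$, in which every pair occurs infinitely often.

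At stage $n$, put $B_n=B_{m_n,j_n}$ and proceed as follows.

- If $L(y)\cap B_n=\emptyset$ for some $y\preceq x_n$, choose $x_{n+1}\prec y$.
- Otherwise call $n$ *good*. As no point below $x_n$ is minimal, $B_n$ then meets $L^\circ(y)$ for every $y\preceq x_n$. Choose $x_{n+1}\in B_n\cap L^\circ(x_n)$.

Under either hypothesis there is a point $p\in S\cap\bigcap_n\operatorname{cl}L(x_n)$ in the closure of $\bigcup_mD_m$. If $p\in B_n$, then $B_n$ meets $L(x_{n+1})$, so $n$ is good.

Choose $n_1<n_2<\cdots$ such that $p\in B_{n_k}$ and the radii tend to $0$. Then $x_{n_k+1}\to p$, so $p\preceq x_n$ for all $n$. Since every $n_k$ is good, we can now choose $p\succ u_1\succ u_2\succ\cdots$ with $u_k\in B_{n_k}$. Then $u_k\to p$, whence $p\preceq u_1\prec p$, a contradiction. ∎

By [4, Lemma A1.1], the last condition in (ii) holds for every convex set of nonnegative random variables that is closed and bounded in probability. On such a set it suffices to test the semicontinuity along almost surely convergent sequences, because a sequence converging in probability has such a subsequence.

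## 4. The Converse Problem

We now show that fragmentability in Corollary 3.1 is necessary in a precise sense.

Let $W$ be a nonempty compact Hausdorff space and $\rho$ a metric on $W$ that is lower semicontinuous on $W\times W$. Give $S=W\times[0,1]$ the product topology $\tau$ and the metric
$$d((z,t),(z',t'))=\rho(z,z')+|t-t'|.$$
If a net $d$-converges to $x$, then lower semicontinuity shows that $x$ is its only $\tau$-cluster point, so by compactness the net $\tau$-converges to $x$. Thus $\sigma$ is the $d$-topology, and the closure condition of Corollary 3.1 reads
$$\operatorname{cl}_\tau L(x)=\operatorname{cl}_dL(x)\qquad\text{for all }x\in S. \tag{3}$$

**Theorem 4.1. (Necessity of Fragmentability)** *The following are equivalent.*

(i) *$W$ is fragmented by $\rho$.*

(ii) *For all $Y$, $K$ and $r$, and every $F:S\to2^Y$ with nonempty values that is sequentially demi-l.s.c. for $d$ and satisfies (3), the problem (SP) has the domination property.*

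(iii) *For $K=\mathbf R^2_+$, every single-valued $f:S\to\mathbf R^2$ that is demi-l.s.c. for $d$ and satisfies (3) has a minimal solution.*

*Proof.* (i)⇒(ii). Let $A\subset S$ be nonempty and $\varepsilon>0$. Choose an open interval $J$ of length $\varepsilon$ such that $A\cap(W\times J)\ne\emptyset$. Next choose an open $U\subset W$ that meets the projection of this set in a nonempty set of diameter at most $\varepsilon$. Then $A\cap(U\times J)$ is nonempty and has diameter at most $2\varepsilon$. So $S$ is fragmented, and Corollary 3.1 applies.

(ii)⇒(iii) is clear.

(iii)⇒(i). Suppose that (i) fails. Then there are $\varepsilon>0$ and a nonempty $A\subset W$ all of whose nonempty relatively open subsets have diameter greater than $\varepsilon$.

We begin with a standard Cantor scheme; see [16]. For finite binary words $v$, we choose open sets $U_v$ meeting $A$, with $U_\emptyset=W$, such that
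$$\overline{U_{v0}}\cup\overline{U_{v1}}\subset U_v,\qquad \rho>\varepsilon\ \text{ on }\ \overline{U_{v0}}\times\overline{U_{v1}}.$$
This is possible because $U_v\cap A$ contains two points at distance greater than $\varepsilon$, the set $\{\rho>\varepsilon\}$ is open, and $W$ is regular. Put
$$Q=\bigcap_n\bigcup_{|v|=n}\overline{U_v},\qquad Q_v=Q\cap\overline{U_v}.$$
These sets are compact and nonempty. Each $z\in Q$ determines a binary sequence $\pi(z)$, which begins with $v$ exactly when $z\in Q_v$. If $\pi(z)\ne\pi(z')$, then $\rho(z,z')>\varepsilon$.

*The objective.* We label each point of $S$ with a word. For $z\in Q$ with $\pi(z)=(\xi_1,\xi_2,\dots)$ and for $n\ge1$, the label of $(z,1/n)$ is
$$(\xi_1,\dots,\xi_{n-1},1-\xi_n).$$
All other points receive the empty word. For a word $v$, let $[a_v,b_v]$ be the dyadic interval with $a_v=\sum_iv_i2^{-i}$ and $b_v=a_v+2^{-|v|}$. Set $f(x)=(-a_v,b_v)$, where $v$ is the label of $x$. Comparison of values is then inclusion of dyadic intervals, so
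$$x\preceq x'\iff\text{the label of }x\text{ begins with the label of }x'.$$

*There is no minimal solution.* Let $v$ have length $n\ge1$, and let $v'$ be $v$ with its last letter changed. The points with label $v$ form the nonempty set $Q_{v'}\times\{1/n\}$. Hence every label has a proper extension that is also a label.

*Condition (3) holds.* If $x$ has the empty label, then $L(x)=S$. If its label $v$ has length $n\ge1$, then
$$L(x)=\bigl(Q_{v'}\times\{1/n\}\bigr)\cup\bigl(Q_v\times\{1/m\mid m>n\}\bigr).$$
Both closures of this set equal $L(x)\cup(Q_v\times\{0\})$.

*The map $f$ is demi-l.s.c. for $d$.* Let a decreasing net $(z_\lambda,t_\lambda)$ converge in $d$ to $(z,t)$. If all its labels are empty, every point of $S$ is a lower bound.

Otherwise its labels are eventually nonempty, so eventually $z_\lambda\in Q$ and $t_\lambda=1/n_\lambda$. It follows that $z\in Q$. Since eventually $\rho(z_\lambda,z)\le\varepsilon$, we have $\pi(z_\lambda)=\pi(z)$ from some index $\lambda_0$ on.

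For $n<m$, the labels of $(z,1/n)$ and $(z,1/m)$ differ in the $n$th letter, so these points are incomparable. Hence $n_\lambda=n_{\lambda_0}$ for all $\lambda\ge\lambda_0$. The limit therefore has the same label as a tail of the net, and it is a lower bound.

Thus (iii) fails. ∎

**Corollary 4.1. (Characterization of Asplund Spaces)** *A Banach space $E$ is Asplund if and only if the following holds: on every nonempty weak\* compact $S\subset E^*$, every norm demi-l.s.c. map $f:S\to\mathbf R^2$ whose level sets have equal norm and weak\* closures has a minimal solution for $K=\mathbf R^2_+$.*

*If $E$ is Asplund, then on such sets the domination property holds for all set-valued maps that are sequentially demi-l.s.c. in norm and satisfy this closure condition.*

*Proof.* If $E$ is Asplund, apply (F2), Proposition 2.1 and Corollary 3.1.

Otherwise, choose $e\in E$ and $e^*\in E^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$, and put
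$$W=\{z\in2B_{E^*}\mid\langle z,e\rangle=0\}.$$
The map $(z,t)\mapsto z+(2t-1)e^*$ is a homeomorphism of $W\times[0,1]$ onto a weak\* compact set containing $B_{E^*}$. It is also bi-Lipschitz for $d$ and the norm. By (F2), $W\times[0,1]$ is not fragmented. By the first part of the proof of Theorem 4.1, neither is $W$. The map above carries the counterexample of Theorem 4.1 into $E^*$. ∎

**Remark 4.1.** Two objectives are the fewest possible in these counterexamples. Suppose that $\preceq$ is total, $S$ is $\tau$-compact, and (3) holds for a metric $d$. The sets $\operatorname{cl}_dL(x)$ form a chain of nonempty $\tau$-closed sets, so they have a common point $p$. If there were no minimal solution, we could choose $p\succ u_1\succ u_2\succ\cdots$ with $d(u_n,p)<1/n$, contradicting sequential demi-lower semicontinuity. This explains why fragmentability plays no role in the scalar result of [2].

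**Remark 4.2.** In the counterexample of Theorem 4.1, compactness and (3) give $\bigcap_n\operatorname{cl}_dL(x_n)\ne\emptyset$ for every decreasing sequence. Taking for $W$ the Cantor set and for $\rho$ the discrete metric, we see that separability cannot be omitted from Theorem 3.3 (i).

The level sets in the counterexample of Corollary 4.1 are not all convex. We leave open whether the Asplund property remains necessary when convex level sets are required.
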